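# How Much Data Do Polytopic Robust Control Invariant Sets Need? Three Thresholds under Box-Bounded Disturbances

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper asks how long a trajectory must be before a robust control invariant (RCI) set exists for all linear models consistent with it, and before the linear matrix inequalities (LMIs) of Mejari and Gupta can certify one. We consider $n$ states, random box-bounded disturbances with bounded density, and experiments with bounded mean-square amplitude per state. For every plant, with high probability, existence requires order $n^{3/2}$ samples, the iterated LMIs require order $n^2$, and the one-step LMIs for a polytope with $n_p$ pairs of facets require order $n^3/\min\{n,\ln(2n_p/n)\}$. All three orders are attained on a class of fully actuated plants with uniform disturbances. The gaps arise because the LMIs also certify against complex-valued models, and because the one-step LMIs contain a hidden ellipsoid. A one-sided LMI removes both effects when its linearization point is suitably chosen.

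## I. Introduction

An RCI set is a region in which feedback can hold the state against every admissible disturbance. Such sets are a basic tool for enforcing safety constraints [2]. When the plant is unknown, invariance is usually imposed for all models that explain a recorded trajectory.

Several methods follow this route. For a given polytope, an exact linear program is derived in [3]. Ellipsoids are computed in [4], and other set descriptions are used in [6], [7]. Mejari and Gupta [1] optimize the feedback together with a linear image of a template polytope. As in [8], their S-procedure assigns separate multipliers to individual samples. They propose a one-step and an iterative algorithm, extended to parameter-varying systems in [5]. The effect of the data length is examined there numerically, with two states.

The statistical literature concerns the size of the feasible model set. Diameter bounds of order $1/T$ in the data length $T$, up to logarithms and polynomial factors in the dimension, are given in [9], [10]. A lower bound of order $1/T$ appears in [11], where the dependence on the dimension is left open. These results do not determine when an invariant set exists or when its LMIs become feasible. The exponential lower bounds for stabilization in [12] concern specially constructed underactuated plants.

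In this paper, we determine the required data length for box-bounded random disturbances whose density near the faces is bounded. Let $\sigma$ bound the root-mean-square state amplitude during the experiment, in units of the disturbance bound, and let $L=\min\{n,\ln(2n_p/n)\}$.

| Goal | Order of the required $T$ |
|---|---|
| An RCI set exists for all feasible models | $n^{3/2}/\sigma$ |
| The iterated LMIs are feasible | $n^2/\sigma^2$ |
| The one-step LMIs are feasible | $n^3/(\sigma^2L)$ |

These lengths are necessary, with high probability, for every plant, causal experiment and template (Theorem 7). Sufficient lengths follow from an excitation condition and a model-based design with a margin (Theorem 10). The two match up to constants on a fully actuated class (Corollary 11). For uniform disturbances and box state constraints, the first order cannot be improved in the worst case over plants, even by methods that may fail with some probability (Theorem 8).

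*Paper organization:* Section II collects geometric tools and Section III states the problem. Section IV identifies what the LMIs certify. Section V bounds the data length, and Section VI gives the matching example.

## II. Notations and Preliminaries

Throughout, $n\ge2$. The Euclidean norm is $|\cdot|$, and $e_l$ is the $l$-th unit vector. The volume radius $\operatorname{vr}(\mathcal Q)$ is the radius of a ball with the same volume as $\mathcal Q$. A slab is a set $\{x:|v^\top x|\le b\}$, and $\mathsf g_\tau$ is the Gaussian measure with mean zero and covariance $\tau^2I$.

The unit ball of $\mathbb R^n$ has volume at most $(2\pi e/n)^{n/2}$. Bounding the Gaussian density by its maximum gives
$$\operatorname{vr}(\mathcal Q)\ge\tau\sqrt{n/e}\;\mathsf g_\tau(\mathcal Q)^{1/n}.\tag{1}$$
A standard normal variable $g$ satisfies $\mathbb P(|g|^\alpha>v)\le e^{-v/2}$ for $\alpha\in\{1,2\}$ and $v\ge0$. We also use two classical results.

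- *Šidák's inequality* [14]: the $\mathsf g_\tau$-measure of an intersection of slabs is at least the product of their measures.
- *The Blaschke–Santaló inequality* [15]: a symmetric convex body $\mathcal S$ and its polar satisfy $\operatorname{vr}(\mathcal S)\operatorname{vr}(\mathcal S^\circ)\le1$.

The next estimate is due to Carl and Pajor [16] and Gluskin [17]. We include a proof to fix the constant.

**Lemma 1 (Few facets).** If an intersection $\mathcal Q$ of $J\ge n$ slabs in $\mathbb R^n$ contains a centered ellipsoid $\mathcal E$, then
$$\operatorname{vr}(\mathcal Q)\ge\operatorname{vr}(\mathcal E)\sqrt{\frac{n}{8e\ln(2J/n)}}.$$

*Proof.* By a linear map, take $\mathcal E$ to be the unit ball. Set $\tau^{-2}=2\ln(2J/n)$. Each slab has measure at least $1-n/(2J)$, so $\mathsf g_\tau(\mathcal Q)\ge2^{-n}$. Apply (1). ∎

The following lemma shows that independent perturbations of the rows of a matrix gain a factor $\sqrt n$ against a set of any shape.

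**Lemma 2 (Expansion).** Let $\mathcal S_1,\dots,\mathcal S_n\subset\mathbb R^n$ be symmetric convex bodies with $\operatorname{vr}(\mathcal S_l)\ge r$. Define
$$\mathcal H(x)=\{\Delta x:\text{ row $l$ of $\Delta$ lies in }\mathcal S_l\text{ for all }l\}.$$
Every compact set $\mathcal C$ of positive volume contains a point $x$ with
$$\operatorname{vr}(\mathcal H(x))\ge r\sqrt{n/(2\pi e)}\,\operatorname{vr}(\mathcal C).$$

*Proof.* Let $h_l$ be the support function of $\mathcal S_l$, so that $\mathcal H(x)=\prod_l[-h_l(x),h_l(x)]$. Draw $x$ uniformly from $\mathcal C$ and put $\varrho=r\operatorname{vr}(\mathcal C)$. Since $\{h_l\le v\}=v\mathcal S_l^\circ$, Blaschke–Santaló gives $\mathbb P(h_l(x)\le v)\le(v/\varrho)^n$. Hence $\mathbb E\ln h_l(x)\ge\ln\varrho-1/n$.

Averaging over $l$, some $x$ satisfies $\prod_lh_l(x)^{1/n}\ge e^{-1/n}\varrho\ge\varrho/2$. Thus $\operatorname{vol}\mathcal H(x)\ge\varrho^n$, and the bound on the volume of the unit ball gives the claim. ∎

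## III. Problem Setting

### A. Data-generating system

The data come from
$$x(k+1)=Ax(k)+Bu(k)+w(k),\qquad k=1,\dots,T,$$
with unknown $A\in\mathbb R^{n\times n}$ and $B\in\mathbb R^{n\times m}$, and with $w(k)\in\mathcal W=[-1,1]^n$. Write $z(k)=[x(k);u(k)]\in\mathbb R^{n_z}$, where $n_z=n+m$. The data have *full rank* if the $z(k)$ span $\mathbb R^{n_z}$.

Let $(\mathcal F_k)$ be a filtration such that $z(k)$ is $\mathcal F_k$-measurable and $w(k)$ is $\mathcal F_{k+1}$-measurable. Inputs may therefore be adaptive.

**Assumption 1.** For some $\beta\ge1$, all $k,l$, all $s\in[0,1]$ and both signs,
$$\frac{s}{2\beta}\le\mathbb P\big(\pm w_l(k)\ge1-s\mid\mathcal F_k\big)\le\frac{\beta s}{2}.$$

Independent uniform disturbances give $\beta=1$. The necessary conditions below use only the right-hand inequality. The amplitude of the experiment is measured by the event
$$\mathcal A_\sigma=\Big\{\textstyle\sum_{k=1}^T|x(k)|^2\le\sigma^2nT\Big\}.$$

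### B. Feasible models and candidate sets

For $\mathbb F\in\{\mathbb R,\mathbb C\}$, define
$$\mathcal M_{\mathbb F}=\{M\in\mathbb F^{n\times n_z}:\|x(k+1)-Mz(k)\|_\infty\le1\ \ \forall k\},$$
and let $\mathcal W_{\mathbb F}$ be the unit ball of $\|\cdot\|_\infty$ in $\mathbb F^n$. The feasible model set of [1] is $\mathcal M_{\mathbb R}$. A set $\mathcal C$ is *RCI for the data* if each $x\in\mathcal C$ admits an input $u$ with $M[x;u]+\mathcal W\subseteq\mathcal C$ for all $M\in\mathcal M_{\mathbb R}$.

A *template* is a matrix $P\in\mathbb R^{n_p\times n}$ of rank $n$, with rows $p_i^\top$. Let $\theta^j$ be the vertices of $\Theta=\{\theta:\|P\theta\|_\infty\le1\}$. A *design* consists of an invertible $W$ and a gain $K=NW^{-1}$, and it defines $\mathcal C=W\Theta$. Put
$$\mathcal Y_{\mathbb F}=\{M[x;Kx]+w:\ x\in\mathcal C,\ M\in\mathcal M_{\mathbb F},\ w\in\mathcal W_{\mathbb F}\},\qquad
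\rho_{\mathbb F}=\sup_{y\in\mathcal Y_{\mathbb F}}\|PW^{-1}y\|_\infty .$$
The design is invariant exactly when $\rho_{\mathbb R}\le1$.

State and input constraints only restrict the designs further. We omit them from the necessary conditions. In the sufficient conditions, the given design is understood to satisfy them.

### C. The LMI conditions

For positive multipliers $\lambda$, define the quadratic form
$$\mu(t,M,w)=\sum_{k,l}\lambda_{kl}\Big(t^2-\big(e_l^\top(t\,x(k+1)-Mz(k))\big)^2\Big)+\sum_l\lambda_{0l}(t^2-w_l^2).$$
Let $z^j=[W\theta^j;N\theta^j]$. For each $(i,j)$, consider the existence of $\phi>0$, $X=X^\top$ and $\lambda$ such that
$$\phi t^2-2\xi^\top(Mz^j+w)+\xi^\top X\xi\ \ge\ \mu(t,M,w)\quad\text{for all real }t,M,w,\xi,\tag{2}$$
$$W^\top R+R^\top W-R^\top XR\ \succeq\ \phi\,p_ip_i^\top.\tag{3}$$
The **one-step LMIs** are (2)–(3) with $R=I$. The **iterated LMIs** hold if (2)–(3) hold for some matrices $R=R_{ij}$.

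Taking $t=0$, $M=0$ and $w_l=\xi_l/\lambda_{0l}$ in (2) shows that $X\succ0$.

These are the conditions of [1], written as quadratic forms. Theorem 3 there is (2) with $X=W+W^\top-\phi p_ip_i^\top$. The dilated version, Theorem 4 there, imposes (3) with $R=I$ and replaces $\xi^\top X\xi$ in (2) by
$$2\xi^\top V\xi+2\xi'^\top V\xi+\xi'^\top X\xi',$$
with a matrix variable $V$ and a free vector $\xi'$. Setting $\xi'=-\xi$ recovers (2). Conversely, $V=X$ gives $\xi^\top X\xi+(\xi+\xi')^\top X(\xi+\xi')$. So both theorems are equivalent to the one-step LMIs.

Algorithm 1 of [1] uses the one-step LMIs with symmetric $W$. Algorithm 2 uses $R=X^{-1}W$, evaluated at the previous iterate.

*Remark 1.* Disturbance sets $\{w:\|Dw\|_\infty\le1\}$ with invertible $D$ are also covered. Replacing $(x,W,N,P,X,R)$ by $(Dx,\,DWD^\top,\,ND^\top,\,PD^\top,\,DXD^\top,\,D^{-\top}RD^\top)$ reduces them to $D=I$.

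**Problem 1.** Determine how large $T$ must be for (i) an RCI set for the data to exist, (ii) the iterated LMIs to be feasible, and (iii) the one-step LMIs to be feasible.

## IV. What the LMI Conditions Certify

This section is deterministic.

### A. Existence of multipliers

The S-procedure is known to be more often exact over $\mathbb C$ than over $\mathbb R$; see [13] for two constraints. The same idea applies here to any number of constraints, because the objective involves a single linear functional.

**Lemma 3 (Multipliers).** Let the data have full rank. Fix real vectors $z,q$ and $\chi>0$, and write $y=Mz+w$.

1. If $|q^\top y|<\chi$ on $\mathcal M_{\mathbb C}\times\mathcal W_{\mathbb C}$, then $\chi^2t^2-(q^\top y)^2-\mu$ is positive definite in $(t,M,w)$ for some $\lambda$.
2. If $q^\top y<1$ on $\mathcal M_{\mathbb R}\times\mathcal W_{\mathbb R}$, then $2t^2-2t\,q^\top y-\mu$ is positive definite for some $\lambda$.

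*Proof.* Write the form as $Q_0-\sum_r\lambda_rQ_r$. Definiteness is an open condition, so nonnegative multipliers suffice. If none exist, separation from the cone of positive definite matrices gives a nonzero $\Xi\succeq0$ with $\langle\Xi,Q_0\rangle\le0$ and $\langle\Xi,Q_r\rangle\ge0$ for all $r$.

Regard $\Xi$ as a Gram matrix. Then $t$ and the entries of $M$ and $w$ become vectors in a Euclidean space, and
$$|e_l^\top(t\,x(k+1)-Mz(k))|\le|t|,\qquad|w_l|\le|t|.$$
If $t=0$, full rank forces $\Xi=0$. So we may normalize $|t|=1$.

In case 1, we have $|q^\top y|\ge\chi$. Project all vectors orthogonally onto a plane containing $t$ and $q^\top y$, and identify this plane with $\mathbb C$ so that $t=1$. Projection does not increase norms. We obtain a point of $\mathcal M_{\mathbb C}\times\mathcal W_{\mathbb C}$ with $|q^\top y|\ge\chi$, a contradiction.

In case 2, we have $\langle t,q^\top y\rangle\ge1$. Projection onto the line through $t$ gives a real feasible point with $q^\top y\ge1$, again a contradiction. ∎

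### B. Complex models and a hidden ellipsoid

**Theorem 4 (Meaning of the LMIs).**

1. The iterated LMIs imply $\rho_{\mathbb C}\le1$. Conversely, if the data have full rank and $\rho_{\mathbb C}<1$, they hold with $R=X^{-1}W$.
2. The one-step LMIs imply that some centered ellipsoid $\mathcal E\subseteq2\mathcal C$ contains $\operatorname{Re}y$ and $\operatorname{Im}y$ for all $y\in\mathcal Y_{\mathbb C}$.

*Proof.* Take $M\in\mathcal M_{\mathbb C}$, $w\in\mathcal W_{\mathbb C}$, $\xi\in\mathbb C^n$ and $y=Mz^j+w$. Evaluate (2) at the real parts with $t=1$ and at the imaginary parts with $t=0$, and add. The right-hand sides have a nonnegative sum, so $\phi-2\operatorname{Re}(\xi^*y)+\xi^*X\xi\ge0$. Minimizing over $\xi$ gives
$$y^*X^{-1}y\le\phi.\tag{4}$$

*Part 1.* Expanding $(W-XR)^\top X^{-1}(W-XR)\succeq0$ and using (3) gives $W^\top X^{-1}W\succeq\phi p_ip_i^\top$. With (4), this yields $|p_i^\top W^{-1}y|\le1$. Convexity extends the bound from the vertices to all of $\mathcal C$.

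For the converse, put $q=W^{-\top}p_i$. By Lemma 3, $t^2-y^\top(qq^\top+\epsilon I)y\ge\mu$ for some $\lambda$ and some $\epsilon>0$. Then $\phi=1$, $X=(qq^\top+\epsilon I)^{-1}$ and $R=X^{-1}W$ satisfy (2)–(3).

*Part 2.* Put $S=W+W^\top$. By (3), $S\succeq X+\phi p_ip_i^\top$. Hence $S\succ0$, $S^{-1}\preceq X^{-1}$ and $\phi\,p_i^\top S^{-1}p_i\le1$.

Let $b=\max_ip_i^\top S^{-1}p_i$ and $\mathcal E=\{v:v^\top S^{-1}v\le1/b\}$. Inequality (4), for a maximizing $i$, gives $y^*S^{-1}y\le1/b$ at every vertex. By convexity this holds on $\mathcal Y_{\mathbb C}$, so $\mathcal E$ contains the real and imaginary parts.

For any $i$ and $q=W^{-\top}p_i$,
$$q^\top Sq=2q^\top p_i\le2\sqrt{b\;q^\top Sq}.$$
Therefore $\max_{v\in\mathcal E}|q^\top v|=(q^\top Sq/b)^{1/2}\le2$, that is, $\mathcal E\subseteq2\mathcal C$. ∎

### C. A one-sided LMI

The imaginary parts enter because the facet inequalities are squared. To avoid squaring, fix $R$ and $\zeta\in\mathbb R^n$ for each $(i,j)$. Require, for some $\phi>0$ and $\lambda$, that
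$$2\phi t(t-p_i^\top\theta)+2(R\theta+t\zeta)^\top(W\theta-Mz^j-w)\ \ge\ \mu(t,M,w)\tag{5}$$
for all real $t,M,w,\theta$. This is an LMI in $(W,N,\phi,\lambda)$ of the same size as (2).

**Proposition 5 (One-sided LMI).** Condition (5) for all $(i,j)$ implies $\rho_{\mathbb R}\le1$. Conversely, if the data have full rank and $\rho_{\mathbb R}<1$, then (5) holds with $\zeta=W^{-\top}p_i$ and $R=\epsilon W$ for small $\epsilon>0$.

*Proof.* Write $y=Mz^j+w$. At a feasible $(M,w)$, taking $t=1$ and $\theta=W^{-1}y$ gives $p_i^\top W^{-1}y\le1$. Convexity and the symmetry of $\mathcal Y_{\mathbb R}$ give $\rho_{\mathbb R}\le1$.

Conversely, with $\phi=1$ and the stated $R$ and $\zeta$, the left side of (5) is at least $2t^2-2t\,\zeta^\top y-\epsilon|y|^2/2$. Apply part 2 of Lemma 3. ∎

## V. Required Data Length

### A. Necessary conditions

Let $s_l(k)=1-|w_l(k)|$. For $\alpha\in\{1,2\}$, define
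$$\mathcal S_l^\alpha=\{\delta\in\mathbb R^n:|\delta^\top x(k)|^\alpha\le s_l(k)\ \ \forall k\}.$$
Suppose row $l$ of $\Delta$ lies in $\mathcal S_l^\alpha$ for every $l$. Then
$$[A+\Delta\ \ B]\in\mathcal M_{\mathbb R}\ \text{ if }\alpha=1,\qquad[A+\sqrt{-1}\,\Delta\ \ B]\in\mathcal M_{\mathbb C}\ \text{ if }\alpha=2.\tag{6}$$
The second statement follows from $w_l(k)^2+s_l(k)\le1$. Thus a slack $s$ leaves room $s$ for a real perturbation but $\sqrt s$ for an imaginary one.

**Lemma 6 (Inner bound).** Under Assumption 1, fix $l$, $\alpha$ and
$$0<\tau\le\tau_\alpha:=\frac{1}{\sigma\sqrt n}\Big(\frac{n}{6\beta T}\Big)^{1/\alpha}.$$
The probability that $\mathcal A_\sigma$ occurs and $\mathsf g_\tau(\mathcal S_l^\alpha)<e^{-3n}$ is at most $e^{-n}$.

*Proof.* Put $b_k=(\tau|x(k)|)^\alpha$ and $F_k=1-e^{-s_l(k)/(2b_k)}$, with $F_k=1$ if $b_k=0$. By Šidák's inequality and the normal tail bound, $\mathsf g_\tau(\mathcal S_l^\alpha)\ge\prod_kF_k$.

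Now $F_k^{-1/2}-1$ is decreasing in $s_l(k)$, and $\mathbb P(s_l(k)\le s\mid\mathcal F_k)\le\beta s$. Hence
$$\mathbb E[F_k^{-1/2}\mid\mathcal F_k]\le1+\beta\int_0^\infty\Big((1-e^{-s/(2b_k)})^{-1/2}-1\Big)ds=1+(4\ln2)\beta b_k\le e^{3\beta b_k}.$$
So $\prod_kF_k^{-1/2}e^{-3\beta b_k}$ has expectation at most one. By Markov's inequality, outside an event of probability $e^{-n}$,
$$\textstyle\prod_kF_k\ge\exp\big(-2n-6\beta\sum_kb_k\big).$$
On $\mathcal A_\sigma$, we have $\sum_kb_k\le T(\tau\sigma\sqrt n)^\alpha\le n/(6\beta)$. ∎

**Theorem 7 (Necessary data length).** There is a universal constant $c>0$ with the following property. Fix any plant, any $T$ and $\sigma$, and any experiment satisfying Assumption 1. Outside an event of probability $2ne^{-n}$, the following hold whenever $\mathcal A_\sigma$ occurs.

1. If some nonempty compact set is RCI for the data, then $T\ge c\,n^{3/2}/(\beta\sigma)$.
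2. If the iterated LMIs are feasible for some template, then $T\ge c\,n^2/(\beta\sigma^2)$.
3. If the one-step LMIs are feasible for some template with $n_p$ rows, then $T\ge c\,n^3/(\beta\sigma^2L)$, where $L=\min\{n,\ln(2n_p/n)\}$.

*Proof.* Apply Lemma 6 with $\tau=\tau_\alpha$ to all $2n$ pairs $(l,\alpha)$. By (1), each $\mathcal S_l^\alpha$, intersected with a large enough ball, is a symmetric convex body with volume radius at least
$$r_\alpha=e^{-4}\sigma^{-1}\big(n/(6\beta T)\big)^{1/\alpha}.$$
By Lemma 2, every compact $\mathcal C$ of positive volume contains a point $x$ whose box $\mathcal H_\alpha(x)$, built from these bodies, satisfies
$$\operatorname{vr}(\mathcal H_\alpha(x))\ge r_\alpha\sqrt{n/(2\pi e)}\,\operatorname{vr}(\mathcal C).\tag{7}$$

*Part 1.* A nonempty RCI set contains a translate of $\mathcal W$, so it has positive volume. By (6), it also contains $Ax+Bu+\mathcal H_1(x)$, where $u$ is the input used at $x$. Then (7) gives $r_1\le\sqrt{2\pi e/n}$, which rearranges to the claim.

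*Part 2.* By (6), every point of $\mathcal H_2(x)$ is the imaginary part of a point of $\mathcal Y_{\mathbb C}$. Theorem 4 gives $\mathcal H_2(x)\subseteq\mathcal C$, so $r_2\le\sqrt{2\pi e/n}$.

*Part 3.* Now Theorem 4 gives $\mathcal H_2(x)\subseteq\mathcal E\subseteq2\mathcal C$. By Lemma 1,
$$\operatorname{vr}(\mathcal E)\le2\sqrt{8e\ln(2n_p/n)/n}\;\operatorname{vr}(\mathcal C).$$
With (7), this gives $r_2\le8e\sqrt{\pi\ln(2n_p/n)}/n$, which is the claim when $L<n$. When $L=n$, use part 2. ∎

The exceptional event does not depend on the design. The template may therefore be chosen after seeing the data. Part 1 also covers nonconvex sets and nonlinear feedback.

### B. Methods that are allowed to fail

One might try to save data by asking only for invariance under the true plant, with high probability. This does not improve the order.

**Theorem 8 (Lower bound for all methods).** Let the $w(k)$ be independent and uniform on $\mathcal W$. Fix $A_0$, $B$, $\sigma$ and $\bar x>0$. Let $A=A_0+e_1\delta^\top$, where $\delta\sim\mathsf g_\tau$ is independent of the disturbances and $\tau=2e^8\bar x/n$.

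Consider any randomized procedure that knows $A_0$ and $B$, chooses $x(1)$ and causal inputs, and returns a control law and a nonempty set $\mathcal C\subseteq\bar x\mathcal W$. If
$$T\le\frac{n^{3/2}}{12e^8\sigma\bar x},$$
then the probability that $\mathcal A_\sigma$ occurs and the law makes $\mathcal C$ robustly invariant for the true plant is at most $3e^{-n}$.

*Proof.* Let $\mathcal N=\{\delta':[A_0+e_1\delta'^\top\ \ B]\in\mathcal M_{\mathbb R}\}$. The likelihood is constant on $\mathcal N$ and zero elsewhere. Given the data and the procedure's randomness, $\delta$ therefore has law $\mathsf g_\tau(\,\cdot\mid\mathcal N)$.

We have $\mathcal N\supseteq\delta+\mathcal S_1^1$. Since $\mathcal S_1^1$ is symmetric, Jensen's inequality gives
$$\mathsf g_\tau(\mathcal N)\ge e^{-|\delta|^2/(2\tau^2)}\,\mathsf g_\tau(\mathcal S_1^1).$$
Moreover, $\mathbb P(|\delta|^2>6n\tau^2)\le2^{n/2}e^{-3n/2}\le e^{-n}$. The bound on $T$ means $\tau\le\tau_1$, so Lemma 6 applies conditionally on $\delta$. Thus the probability that $\mathcal A_\sigma$ occurs and $\mathsf g_\tau(\mathcal N)<e^{-6n}$ is at most $2e^{-n}$.

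Suppose one output is valid for both $\delta'$ and $\delta''$. Then $|(\delta'-\delta'')^\top x|\le2\bar x$ on $\mathcal C$. Since $\mathcal C$ contains a translate of $\mathcal W$, we get $\|\delta'-\delta''\|_1\le2\bar x$. The parameters for which the output is valid therefore have prior measure at most
$$\frac{(4\bar x)^n}{n!\,(2\pi\tau^2)^{n/2}}\le\Big(\frac{4e\bar x}{\sqrt{2\pi}\,n\tau}\Big)^n\le e^{-7n}.$$
When $\mathsf g_\tau(\mathcal N)\ge e^{-6n}$, their posterior measure is at most $e^{-n}$. ∎

### C. Sufficient conditions

We use a small-ball excitation condition of the kind used in [18], [9].

**Assumption 2.** There are $\sigma_z,\gamma>0$ and an integer $k_0\ge1$ such that $|z(k)|\le\sigma_z\sqrt{n_z}$ almost surely, and
$$\mathbb P\big(|v^\top z(k)|\ge\gamma\mid\mathcal F_{k-k_0}\big)\ge\tfrac12$$
for all unit vectors $v$ and all $k>k_0$.

Summing second moments over a basis shows that $\gamma\le2\sigma_z$.

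**Lemma 9 (Outer bound).** Under Assumptions 1 and 2, there is $\kappa$, depending only on $\beta$, $k_0$ and $\sigma_z/\gamma$, with the following property. If $\eta=\kappa n_z/T<1$, then with probability at least $1-2ne^{-n}$ the data have full rank, and every row $\delta$ of $M-[A\ B]$ satisfies
$$|\delta|\le8\eta/\gamma\ \text{ for }M\in\mathcal M_{\mathbb R},\qquad|\delta|\le10\sqrt\eta/\gamma\ \text{ for }M\in\mathcal M_{\mathbb C}.$$

*Proof.* Fix $l$ and define the enlarged set
$$\mathcal D=\{\delta\in\mathbb R^{n_z}:|w_l(k)-\delta^\top z(k)|\le1+\eta\ \ \forall k\}.$$
We first show that $|\delta|\le8\eta/\gamma$ on $\mathcal D$.

Use only the times $k\le T$ divisible by $k_0+1$. Taking $\kappa\ge k_0+1$ ensures that there are at least $T/(2k_0+2)$ of them. At these times, set
$$f_k=\begin{cases}-z(k)&\text{if }w_l(k)\ge1-\eta,\\ z(k)&\text{if }w_l(k)\le\eta-1,\\0&\text{otherwise.}\end{cases}$$
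Every $\delta\in\mathcal D$ satisfies $\delta^\top f_k\le2\eta$.

Let $\mathcal V=\{v:1\le|v|\le3,\ v^\top f_k<\gamma\ \forall k\}$. For fixed $v$ with $|v|\ge1$, the two assumptions give
$$\mathbb P(v^\top f_k\ge\gamma\mid\mathcal F_{k-k_0})\ge\eta/(4\beta).$$
The earlier vectors $f_{k'}$ are $\mathcal F_{k-k_0}$-measurable, so $\mathbb P(v\in\mathcal V)\le e^{-\kappa n_z/(8\beta(k_0+1))}$. Integrating over $v$ and applying Markov's inequality gives
$$\operatorname{vr}(\mathcal V)\le3e\cdot e^{-\kappa/(8\beta(k_0+1))}\tag{8}$$
outside an event of probability $e^{-n_z}$.

The number $J$ of nonzero $f_k$ satisfies $\mathbb Ee^J\le e^{2\beta\eta T}$. Hence $J\le(1+2\beta\kappa)n_z$ outside another event of probability $e^{-n_z}$. The set
$$\mathcal Q=\{g:\|g\|_\infty\le n_z^{-1/2},\ |g^\top f_k|\le\gamma/2\ \forall k\}$$
is an intersection of $n_z+J$ slabs, and it contains the ball of radius $\gamma/(2\sigma_z\sqrt{n_z})$. By Lemma 1,
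$$\operatorname{vr}(\mathcal Q)\ge\frac{\gamma}{2\sigma_z\sqrt{8e\ln(4+4\beta\kappa)}}.\tag{9}$$
Choose $\kappa$ so large that the bound in (9) exceeds the bound in (8). If some $\delta\in\mathcal D$ had $|\delta|>8\eta/\gamma$, then $2\delta/|\delta|+\mathcal Q\subseteq\mathcal V$, a contradiction.

So $\mathcal D$ is bounded as claimed. This gives full rank and the bound for real models.

Now let $\delta=\delta'+\sqrt{-1}\,\delta''$ come from $\mathcal M_{\mathbb C}$. Then $\delta'\in\mathcal D$. By Cauchy–Schwarz,
$$\big|w_l(k)-(\delta'\pm\sqrt{2\eta}\,\delta'')^\top z(k)\big|\le\sqrt{1+2\eta}\le1+\eta.$$
Both $\delta'\pm\sqrt{2\eta}\,\delta''$ thus lie in $\mathcal D$, so $|\delta''|^2\le32\eta/\gamma^2$. Therefore $|\delta|^2\le96\eta/\gamma^2$. A union bound over $l$ completes the proof. ∎

**Theorem 10 (Sufficient data length).** Let Assumptions 1 and 2 hold, with $\kappa$ as in Lemma 9. Fix a design and $a>0$ such that
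$$(A+BK)\mathcal C+(1+a)\mathcal W\subseteq\mathcal C,\tag{10}$$
and put $\nu=\max_{x\in\mathcal C}|[x;Kx]|/(a\gamma)$. The following hold with probability at least $1-2ne^{-n}$.

1. If $T>\kappa n_z\max\{1,8\nu\}$, the design is invariant and satisfies (5) for suitable $R$ and $\zeta$.
2. If $T>\kappa n_z\max\{1,100\nu^2\}$, it satisfies the iterated LMIs.
3. Under the bound in part 2, it satisfies the one-step LMIs if, in addition, $W=\omega I$, all $|p_i|\le1$, and $|(A+BK)x|+(1+a)\sqrt n\le\omega$ on $\mathcal C$.

*Proof.* Take $\mathbb F=\mathbb R$ in part 1 and $\mathbb F=\mathbb C$ otherwise. By Lemma 9, there is $a'<a$ such that every successor of $x\in\mathcal C$ in $\mathcal Y_{\mathbb F}$ has the form
$$y=(A+BK)x+v,\qquad\|v\|_\infty\le1+a'.$$
For $q=W^{-\top}p_i$, condition (10) gives $|q^\top(A+BK)x|+(1+a)\|q\|_1\le1$. Hence $\rho_{\mathbb F}<1$. Proposition 5 and Theorem 4 now give parts 1 and 2.

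For part 3, fix a vertex $x=W\theta^j$ and put $\chi_l=|e_l^\top(A+BK)x|+1+a$. Then $|y_l|<\chi_l$ for all complex successors, and $\sum_l\chi_l^2\le\omega^2$. Apply Lemma 3 with $q=e_l$ and sum over $l$. This gives $\omega^2t^2-|y|^2\ge\mu$ for some multipliers. After dividing these multipliers by $\omega$, the choices $\phi=\omega$, $X=\omega I$ and $R=I$ satisfy (2)–(3). ∎

Parts 1 and 2 assert that suitable linearization points exist. They do not assert that a particular iteration finds them. If Algorithm 2 of [1] is started from the output of Algorithm 1, it inherits the bound in part 3 of Theorem 7.

## VI. Example

### A. Matching bounds for fully actuated plants

Let $m=n$, $B=I$, $\|A\|_2\le1/2$ and $x(1)=0$. Let all disturbances and inputs be independent, with $w(k)$ uniform on $\mathcal W$ and $u(k)$ uniform on $\bar u\mathcal W$, where $1\le\bar u\le\sqrt n$.

**Corollary 11 (Three thresholds).** For this class and any $n_p\ge n$, the thresholds in Problem 1 have the orders
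$$T_1=\frac{n^{3/2}}{\bar u},\qquad T_2=\frac{n^2}{\bar u^2},\qquad T_3=\frac{n^3}{\bar u^2L}.$$
Precisely, there are universal constants $c,C>0$ such that each statement below holds with probability at least $1-2ne^{-n}$, for $r=1,2,3$.

- If $T<cT_r$, goal $r$ is unattainable for every template with $n_p$ rows.
- If $T>CT_r$, goal $r$ is attained by $W=2\sqrt n\,I$ and $K=-A$, with one template that depends only on $n$ and $n_p$.

*Proof.* We have $|x(k)|\le4\bar u\sqrt n$ for all $k$. Theorem 7 with $\beta=1$ and $\sigma=4\bar u$ gives the first statement.

Next we check Assumption 2, with $\sigma_z=3\bar u$ and $k_0=2$. Given $\mathcal F_{k-2}$ and the disturbances, $z(k)$ is a translate of $[u(k-1);u(k)]$. Hyperplane sections of a unit cube have volume at most $\sqrt2$ [19]. So $v^\top z(k)$ has conditional density at most $1/(\sqrt2\,\bar u)$, and $\gamma=\bar u/3$ works.

To construct the template, put
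$$d=\min\{n,\max\{1,\lfloor\log_5(n_p/n)\rfloor\}\},$$
so that $L\le4d$. If $d=1$, take $P=I$. Otherwise split the coordinates into $\lceil n/d\rceil$ blocks of size at most $d$. As rows, take a $\tfrac12$-net of each block's unit sphere, with at most $5^d$ points per block. Repeat rows if needed to reach $n_p$.

Each block of a point $\theta\in\Theta$ has norm at most $2$. Hence
$$|p_i|=1,\qquad\|p_i\|_1\le\sqrt d,\qquad|\theta|\le\sqrt{8n/d}\ \text{ on }\Theta.$$
For the stated design, $A+BK=0$ and $|[x;Kx]|\le n\sqrt{40/d}$ on $\mathcal C$.

Condition (10) holds with $a=\sqrt{n/d}$, which gives $\nu\le19\sqrt n/\bar u$. Parts 1 and 2 of Theorem 10 yield $T_1$ and $T_2$. Part 3 applies with $a=1$ and $\nu\le19n/(\bar u\sqrt d)$, and it yields $T_3$. ∎

For $\bar u=1$ and $n_p=n$, one and the same box and gain thus become invariant after order $n^{3/2}$ samples. They are certified by the iterated LMIs after order $n^2$ samples and by the one-step LMIs after order $n^3$.

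Theorem 8 applies to this class as well. Take $A_0=0$ and $\bar x=2$, so that $\|A\|_2=O(n^{-1/2})$ with high probability. The set $2\mathcal W$ with $K=-A$ satisfies (10) with $a=1$ and $\nu=O(\sqrt n/\bar u)$. For large $n$, the order $T_1$ is therefore optimal among all methods whose experiments have amplitude $O(\bar u)$.

### B. Plants with fewer inputs

Without full actuation, the one-step LMIs can fail for every data length. Take $A=I/2$ and any $B$ with $m<n$. The box $3\mathcal W$ with $K=0$ satisfies (10), so parts 1 and 2 of Theorem 10 apply under Assumptions 1 and 2.

Suppose some design satisfies the one-step LMIs. Let $F\subseteq\ker K$ be a subspace of dimension $n'=n-m$. Theorem 4 gives
$$\tfrac12(\mathcal C\cap F)\subseteq\mathcal E\cap F\subseteq2(\mathcal C\cap F).$$
Lemma 1, applied in $F$, then gives $\ln(2n_p/n')\ge n'/(128e)$. The template must have a number of rows exponential in $n-m$.

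## VII. Conclusions

For box-bounded random disturbances, we bounded the data length needed for an RCI set to exist and for the LMIs of [1] to certify one. The lower bounds hold for every plant, and they are attained on a fully actuated class.

Squaring the facet inequalities introduces complex models, which raises the order from $n^{3/2}$ to $n^2$. The fixed linearization of the one-step LMIs introduces an ellipsoid, which costs a further factor $n/L$. The one-sided LMI (5) avoids both losses at a suitable linearization point.

The constants have not been optimized, and the results describe scaling rather than small systems. Sharp constants, and disturbance polytopes that are not linear images of a box, remain open.
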